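# LOWER BOUNDS FOR THE LOCALIZATION OF SECOND ORDER OPTIMALITY CONDITIONS IN SEMILINEAR ELLIPTIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sufficient optimality conditions of Casas and Mateos for semilinear elliptic control problems consist of a pointwise inequality for the Hamiltonian and a global inequality for the Lagrangian. We study how far the latter can be localized, for problems with finitely many integral state constraints. We ask for which $r$ the increment of the cost near a local solution is always a sum of nonnegative terms, each depending only on the state and control in a set of diameter $r$ and on finitely many partial integrals of the constraints. On a ball of radius $R$ in $\mathbb R^N$ the threshold is $0$ if $N=1$, $\sqrt3R$ if $N=2$, and the full diameter $2R$ if $N\ge3$. On every bounded $C^1$ domain, with the geodesic distance, we determine it up to a factor $3$. The lower bounds already hold for a cubic tracking problem with suitable smooth target and source, at solutions where the second derivative of the Lagrangian is coercive. In particular, for $N\ge2$ this coercivity does not imply the existence of a pointwise verification function of any order.

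**Key words.** sufficient optimality conditions, control of elliptic equations, state constraints, verification functions, Riccati inequalities

**AMS subject classifications.** 49K20, 35J61, 49N15

## 1. Introduction

The aim of this paper is to determine to what extent the optimality of a control for a semilinear elliptic equation can be verified locally in space. Casas and Mateos [6] showed that coercivity of the second derivative of the Lagrangian on an extended critical cone splits into two conditions. The first is a strict Legendre inequality for the Hamiltonian, which is checked point by point. The second is the positivity of the second derivative of the Lagrangian on the critical cone, which involves the whole domain at once. A global condition of this kind remains in later work; see [2], [7]. We ask whether it too can be replaced by conditions at points, or at least on small subsets.

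For ordinary differential equations this is done by means of the Riccati equation; see Maurer and Pickenhain [13] and Caroff and Frankowska [5]. One adds a total derivative to the integrand of the cost so that the sum is minimized pointwise. Sufficient conditions of this type for multidimensional problems were given by Pickenhain and Tammer [16] and Pickenhain [15]. The method is dual to the relaxation by occupation measures [10]. Korda and Ríos-Zertuche [12] proved that this relaxation is exact in every dimension for scalar first order problems that are convex in the gradient. It can fail for vector-valued unknowns or under integral constraints [10], [12]. For quadratic integrands and vector-valued unknowns, an obstruction to pointwise arguments goes back to Terpstra [18].

In finite dimension, splitting a positive quadratic form into nonnegative local terms is governed by the chordality of its sparsity graph; see Griewank and Toint [11] and Agler et al. [1]. Chordality typically fails for multidimensional finite element meshes. Nevertheless, Fantuzzi and Fuentes [9] observed convergence of their sparse relaxations without it in all their examples.

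We show that localization fails for a standard tracking problem governed by a single monotone equation, and we measure by how much. We allow arbitrary nonnegative functionals on subsets of the domain, and not only pointwise inequalities. On a disc of radius $R$, subsets of any diameter larger than $\sqrt3R$ always suffice, and this constant is optimal. On a ball of dimension $N\ge3$, no diameter smaller than that of the ball suffices for all problems. On a general domain the threshold lies between $w/3$ and $w$, where $w$ measures how far the domain is from a tree. To our knowledge, no such bounds were known. The data of our examples depend on the diameter to be excluded, and we do not know whether the factor $3$ can be removed.

The main tool is a realization theorem: up to an arbitrarily small error, the second derivative of the Lagrangian can have any positive semidefinite Gram matrix compatible with the prescribed supports of the linearized states. Several ideas in the proofs come from elsewhere. The use of high contrast to imitate discrete structures is in the spirit of Camar-Eddine and Seppecher [4]. Our crossing device is a linear version of the crossover of planar circuits [14]. Families of pairwise intersecting connected sets are a continuous form of the brambles of Seymour and Thomas [17]. Matrices whose principal submatrices of a given size are positive semidefinite are the dual objects in the theory of factor width [3]. The layering in section 5 follows the one used for the tree-length of graphs [8].

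Section 2 introduces the problem and the notion of certificate. The realization theorem is proved in section 3. In section 4 we derive the obstruction to local and pointwise conditions. Section 5 contains the upper bound and the computation of the thresholds.

## 2. The control problem

Let $\Omega\subset\mathbb R^N$ be open, bounded, and connected, with $C^1$ boundary $\Gamma$. The integers $n_e,n_i\ge0$ are fixed throughout and may both be zero. We consider

$$
(\mathrm P)\quad
\begin{cases}
\text{Minimize } J(u)=\displaystyle\int_\Omega L(x,y_u,u)\,dx,\qquad u_a\le u\le u_b \text{ a.e. in }\Omega,\\[2mm]
G_j(u)=0\ \ (1\le j\le n_e),\qquad G_j(u)\le0\ \ (n_e<j\le n_e+n_i),
\end{cases}
$$

where $u_a,u_b\in L^\infty(\Omega)$, $G_j(u)=\int_\Omega g_j(x,y_u,\nabla y_u)\,dx$, and

$$
Ay_u=f(x,y_u,u)\ \text{ in }\Omega,\qquad \partial_{n_A}y_u=0\ \text{ on }\Gamma. \tag{2.1}
$$

We make the following assumptions.

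**(A1)** $Ay=-\sum\partial_{x_j}(a_{ij}\partial_{x_i}y)+a_0y$ is uniformly elliptic, with $a_{ij}\in C(\bar\Omega)$, $0\le a_0\in L^\infty(\Omega)$, and $a_0\not\equiv0$.

**(A2)** $f,L\in C^2(\bar\Omega\times\mathbb R^2)$ and $\partial f/\partial y\le0$. Each $g_j\in C^2(\bar\Omega\times\mathbb R\times\mathbb R^N)$ has bounded first and second derivatives with respect to its last two arguments.

Fix $p>\max\{N,2\}$. Then (2.1) has a unique weak solution $y_u\in W^{1,p}(\Omega)$, which is uniformly bounded for $u_a\le u\le u_b$, and $J$, $G_j$ are of class $C^2$ on $L^\infty(\Omega)$; see [6, Theorems 2.5–2.7]. The Lagrangian and the Hamiltonian are

$$
\mathcal L(u,\lambda)=J(u)+\sum_j\lambda_jG_j(u),\qquad H=L+\varphi f .
$$

Primes will denote derivatives with respect to $u$. Given a feasible control $\bar u$ with state $\bar y$, let $\mathcal U_\varepsilon$ be the set of feasible controls with $\|u-\bar u\|_{L^\infty(\Omega)}\le\varepsilon$. We call $\bar u$ a *local solution* if it minimizes $J$ on some $\mathcal U_\varepsilon$, $\varepsilon>0$.

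Our examples belong to a small subclass. Fix $\nu>0$. A *model problem* is a problem (P) with constant bounds $u_a,u_b$ and

$$
L=\tfrac12(y-y_d)^2+\tfrac\nu2u^2,\qquad -\Delta y+y+y^3=u+f_0,\qquad g_j=\gamma_j(x)y-\kappa_j, \tag{2.2}
$$

where $y_d,f_0,\gamma_j\in C^\infty(\bar\Omega)$ and $\kappa_j\in\mathbb R$. For such a problem and given multipliers $\bar\lambda_j$, set $a=1+3\bar y^2$. The linearized and adjoint states solve

$$
-\Delta z_h+az_h=h,\qquad -\Delta\bar\varphi+a\bar\varphi=\bar y-y_d+\sum_j\bar\lambda_j\gamma_j \tag{2.3}
$$

with homogeneous Neumann conditions, and

$$
\mathcal L'(\bar u,\bar\lambda)h=\int_\Omega(\nu\bar u+\bar\varphi)h\,dx,\qquad
\mathcal L''(\bar u,\bar\lambda)h^2=\int_\Omega\big[\nu h^2+(1-6\bar y\bar\varphi)z_h^2\big]dx. \tag{2.4}
$$

**DEFINITION 2.1.** A local solution $\bar u$ of a model problem is *nondegenerate* if

1. $u_a+1\le\bar u\le u_b-1$, all state constraints are active, and the $G_j'(\bar u)$ are linearly independent;
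2. $\mathcal L'(\bar u,\bar\lambda)=0$ for some multipliers $\bar\lambda_j>0$;
3. $\mathcal L''(\bar u,\bar\lambda)h^2\ge\delta\|h\|^2_{L^2(\Omega)}$ for some $\delta>0$ and all $h\in L^2(\Omega)$.

A feasible control with properties 1–3 is automatically a local solution, with quadratic growth in $L^2(\Omega)$ on some $\mathcal U_\varepsilon$. This is a special case of [6, Theorem 4.3], since $\partial^2H/\partial u^2=\nu$ and $\bar u(x)$ minimizes the Hamiltonian.

We now say what it means to verify optimality locally. For a measurable set $E$, write

$$
J_E(u)=\int_EL(x,y_u,u)\,dx,\qquad I_E(u)=\Big(\int_Eg_j(x,y_u,\nabla y_u)\,dx\Big)_{j=1}^{n_e+n_i}.
$$

**DEFINITION 2.2.** Let $U_1,\dots,U_m$ be relatively open subsets of $\bar\Omega$, called *patches*. A *certificate* for $\bar u$ with these patches consists of $\varepsilon>0$, a finite family $\mathcal E$ of measurable sets, and functions $\Phi_i:\mathcal U_\varepsilon\to[0,\infty)$ such that

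$$
J(u)-J(\bar u)=\sum_{i=1}^m\Phi_i(u)\qquad\forall u\in\mathcal U_\varepsilon, \tag{2.5}
$$

and $\Phi_i(u)=\Phi_i(v)$ whenever $(y_u,u)=(y_v,v)$ a.e. in $U_i$ and $I_E(u)=I_E(v)$ for all $E\in\mathcal E$.

No regularity is required of the $\Phi_i$, and they may be built from any global information about the problem and $\bar u$. Only their dependence on the competing pair $(y_u,u)$ is local. The quantities $I_E$ play the role of the additional states by which isoperimetric constraints are handled for ordinary differential equations. They are absent if $n_e=n_i=0$.

**EXAMPLE 2.3.** *Verification functions.* Suppose there are no state constraints. Let $S(x,y,\nabla y)$ be a vector field, regular enough for the divergence theorem to apply along the states, and let $\mathbf n$ be the outward normal. Assume that

$$
L(x,y_u,u)+\operatorname{div}\big[S(x,y_u,\nabla y_u)\big]\ \text{ in }\Omega,\qquad -S(x,y_u,\nabla y_u)\cdot\mathbf n\ \text{ on }\Gamma
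$$

are minimized pointwise over $\mathcal U_\varepsilon$ by $\bar u$. Integrating their increments over the cells of a partition gives a certificate with arbitrarily small patches. For (2.2), the choice $S=y\nabla\bar\varphi-\bar\varphi\nabla y$ turns the first expression into $H-yA^*\bar\varphi$. Adding quadratic terms to $S$ leads to Riccati inequalities.

## 3. Prescribing the second derivative of the Lagrangian

In this section and the next, $N\ge2$. By (2.3) and (2.4), directions whose linearized states have disjoint supports are orthogonal for $\mathcal L''$. The next theorem shows that, up to a small error, this and positivity are the only restrictions.

**THEOREM 3.1.** *Let $D_1,\dots,D_n$ be nonempty connected open subsets of $\Omega$, and let $\eta>0$. Let $B$ be a symmetric positive semidefinite $n\times n$ matrix with $B_{kl}=0$ whenever $D_k\cap D_l=\emptyset$. Then there are a model problem, a nondegenerate solution $\bar u$ with smooth state, and functions $\psi_k\in C_c^\infty(D_k)$ such that $\gamma_j\psi_k=0$ for all $j,k$ and*

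$$
\big|\mathcal L''(\bar u,\bar\lambda)h_t^2-t^TBt\big|\le\eta|t|^2\qquad\forall t\in\mathbb R^n, \tag{3.1}
$$

*where $h_t$ is defined by $z_{h_t}=\sum_kt_k\psi_k$.*

We need two lemmas. Let $X$ be the space of weak solutions $z\in H^1(\Omega)$ of the homogeneous Neumann problem for $-\Delta+4$ with right-hand side in $L^2(\Omega)$, and set

$$
\|z\|_X=\|-\Delta z+4z\|_{L^2(\Omega)}.
$$

This is a Hilbert space, and $C_c^\infty(\Omega)\subset X\subset H^2_{\rm loc}(\Omega)$. It is compactly embedded in $H^1(\Omega)$, by Rellich's theorem and the inequality $\|z\|_{H^1}^2\le\|z\|_X\|z\|_{L^2}$. Let $\mathcal Q$ be the convex cone of quadratic forms

$$
q(z)=\int_\Omega\big(b|\nabla z|^2+cz^2\big)dx,\qquad b,c\in C_c^\infty(\Omega),\quad b\ge0.
$$

**LEMMA 3.2.** *Let $q\in\mathcal Q$ be such that $Q(z)=\|z\|_X^2+q(z)\ge\frac12\|z\|_X^2$ on $X$, and let $O\subset\Omega$ be open and nonempty. Then there is a model problem with $\gamma_j\in C_c^\infty(O)$ that has a nondegenerate solution $\bar u$, with smooth state, for which*

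$$
\mathcal L''(\bar u,\bar\lambda)h^2=\nu Q(z_h)\qquad\forall h\in L^2(\Omega).
$$

*Proof.* Choose linearly independent $\gamma_j\in C_c^\infty(O)$ and put $\bar\lambda_j=1$. Define

$$
\bar y=\Big(1+\frac b6\Big)^{1/2},\qquad c_0=4b+\frac{b^2}4-\frac{\Delta b}2,\qquad
\bar\varphi=\frac{1-\nu(c-c_0)}{6\bar y},\qquad \bar u=-\frac{\bar\varphi}\nu .
$$

These functions are smooth and constant near $\Gamma$, and $a=1+3\bar y^2=4+b/2$. As data we take

$$
f_0=-\Delta\bar y+\bar y+\bar y^3-\bar u,\qquad
y_d=\bar y+\sum_j\gamma_j+\Delta\bar\varphi-a\bar\varphi,\qquad
\kappa_j=\frac1{|\Omega|}\int_\Omega\gamma_j\bar y\,dx,
$$

and $u_b=-u_a=\|\bar u\|_{L^\infty}+1$. Then $\bar y$ and $\bar\varphi$ are the state and the adjoint state of $\bar u$, all state constraints are active, and $\mathcal L'(\bar u,\bar\lambda)=0$.

The map $h\mapsto z_h$ is an isomorphism from $L^2(\Omega)$ onto $X$. In particular, the functionals $G_j'(\bar u)h=\int_\Omega\gamma_jz_h\,dx$ are independent. For $z=z_h$, expanding the square and integrating by parts gives

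$$
\|h\|_{L^2}^2=\|z\|_X^2+\int_\Omega\Big[bz(-\Delta z+4z)+\frac{b^2}4z^2\Big]dx
=\|z\|_X^2+\int_\Omega\big(b|\nabla z|^2+c_0z^2\big)dx .
$$

Since $1-6\bar y\bar\varphi=\nu(c-c_0)$, the stated identity follows from (2.4). The hypothesis on $Q$ then gives property 3 of Definition 2.1. □

A *network* consists of distinct nodes $p_1,\dots,p_m\in\Omega$ and some segments $[p_i,p_j]\subset\Omega$, called edges. We require that an edge contain no node other than its endpoints and that two edges meet at most in a common endpoint. The *star* of $p_i$ is the union of $p_i$ and the edges containing it. A symmetric $m\times m$ matrix $M$ is *adapted* if $M_{ij}=0$ whenever $i\ne j$ and $[p_i,p_j]$ is not an edge.

**LEMMA 3.3.** *Let $M$ be positive semidefinite and adapted to a network. Let $O_i\subset\Omega$ be an open neighborhood of the star of $p_i$, and let $\eta>0$. Then there are $q\in\mathcal Q$ and $\phi_i\in C_c^\infty(O_i)$ such that $Q=\|\cdot\|_X^2+q$ satisfies*

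$$
Q(z)\ge\tfrac12\|z\|_X^2\quad\forall z\in X,\qquad
\Big|Q\Big(\sum_i\xi_i\phi_i\Big)-\xi^TM\xi\Big|\le\eta|\xi|^2\quad\forall\xi\in\mathbb R^m. \tag{3.2}
$$

*Proof.* Discard the edges with $M_{ij}=0$. For a remaining edge $e=[p_i,p_j]$, $i<j$, put $m_e=|M_{ij}|$ and $s_e=-\operatorname{sign}M_{ij}$. With $\alpha_i=M_{ii}-\sum_{j\ne i}|M_{ij}|$, we have

$$
\xi^TM\xi=\sum_em_e(s_e\xi_i-\xi_j)^2+\sum_i\alpha_i\xi_i^2. \tag{3.3}
$$

We proceed in four steps.

(i) *Profiles.* Near $e$ we use coordinates $(\tau,x')$. Here $\tau$ is affine, constant on the hyperplanes orthogonal to $e$, and satisfies $\tau(p_i)=-4$, $\tau(p_j)=4$. The variable $x'\in\mathbb R^{N-1}$ is the orthogonal displacement from the line of $e$.

Take a smooth function $\zeta$ with $\zeta(\tau)=1$ for $\tau\le-1$ and $\zeta(\tau)=0$ for $\tau\ge1$. The number $2\int\zeta'^2\,d\tau\ge1$ can be made arbitrarily close to $1$, so we may assume that

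$$
\Big(2\int\zeta'^2\,d\tau-1\Big)\sum_em_e(s_e\xi_i-\xi_j)^2\le\frac\eta2|\xi|^2\qquad\forall\xi\in\mathbb R^m. \tag{3.4}
$$

Take also a smooth $\vartheta_e$, equal to $1$ for $\tau\le-3$ and to $s_e$ for $\tau\ge-2$, with at most one zero, which is simple. Define functions $\theta_k$ on the network by $\theta_k(p_l)=\delta_{kl}$ and, on the edge $e$, by

$$
\theta_i=\vartheta_e(\tau)\zeta(\tau),\qquad\theta_j=1-\zeta(\tau),\qquad\theta_k=0\quad(k\ne i,j).
$$

Let $\mathcal N_\rho$ be the open $\rho$-neighborhood of the network. Extend $\theta_k$ to $\mathcal N_{2\rho}$ by giving it its value at a nearest point of the network. For small $\rho$ this extension is well defined and smooth, because it is constant around each node and depends only on $\tau$ along the rest of each edge. Multiply it by a function in $C_c^\infty(\mathcal N_{2\rho})$ that equals $1$ on $\mathcal N_\rho$. For small $\rho$ we obtain $\theta_k\in C_c^\infty(O_k)$.

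Removing from $\mathcal N_\rho$ the cylinders $\{|\tau|\le1,\ |x'|<\rho\}$ of all edges leaves disjoint connected open sets $V_i\ni p_i$. On $V_i$ we have $\theta_k=0$ for $k\ne i$. Moreover, $\theta_i$ vanishes in $V_i$ only on finitely many cross sections, where $\partial_\tau\theta_i\ne0$.

(ii) *A form that enforces the profiles.* Choose $\omega_i\in C_c^\infty(\Omega)$ with $\omega_i\ge0$ and $\{\omega_i>0\}=V_i$, and set

$$
\Pi(z)=\sum_i\int_\Omega\omega_i|\theta_i\nabla z-z\nabla\theta_i|^2dx .
$$

Integration by parts shows that $\Pi\in\mathcal Q$, with

$$
b=\sum_i\omega_i\theta_i^2,\qquad c=\sum_i\big[\omega_i|\nabla\theta_i|^2+\operatorname{div}(\omega_i\theta_i\nabla\theta_i)\big].
$$

Clearly $\Pi(\sum\xi_i\theta_i)=0$. Conversely,

$$
z\in X,\ \Pi(z)=0\quad\Longrightarrow\quad z=\xi_i\theta_i\ \text{ in each }V_i,\ \text{ for some }\xi\in\mathbb R^m. \tag{3.5}
$$

Indeed, $z/\theta_i$ is locally constant in $V_i\cap\{\theta_i\ne0\}$. Since $\partial_\tau z\in H^1_{\rm loc}(\Omega)$, this derivative has no jump across a cross section where $\theta_i=0$. As $\partial_\tau\theta_i\ne0$ there, the constants on the two sides agree. The connectedness of $V_i$ gives (3.5).

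(iii) *A form that reproduces $M$.* Let $\chi\in C_c^\infty(-2,2)$ be nonnegative and equal to $1$ on $[-1,1]$. For each edge choose a nonnegative $\beta_e\in C_c^\infty(\{|x'|<\rho\})$ with $|\nabla\tau|\int\beta_e\,dx'=2m_e$. Let $\mu_i\ge0$ be smooth, of integral $1$, and supported in a small ball of $V_i$ where $\theta_i=1$. Define $q_0\in\mathcal Q$ by

$$
q_0(z)=\sum_e\int_\Omega\chi(\tau)\beta_e(x')|\nabla z|^2dx+\sum_i\alpha_i\int_\Omega\mu_iz^2dx .
$$

Let $z$ be as in (3.5). In the cylinder of radius $\rho$ around $e$, it equals $s_e\xi_i$ for $-2<\tau<-1$ and $\xi_j$ for $1<\tau<2$. Hence

$$
\int_{-1}^1|\partial_\tau z|^2d\tau\ge\tfrac12(s_e\xi_i-\xi_j)^2\qquad\text{for a.e. }|x'|<\rho .
$$

The term of $q_0(z)$ associated with $e$ is therefore at least $m_e(s_e\xi_i-\xi_j)^2$. By (3.3),

$$
z\in X,\ \Pi(z)=0\quad\Longrightarrow\quad q_0(z)\ge\xi^TM\xi\ge0. \tag{3.6}
$$

For $z=\sum\xi_k\theta_k$, the same term equals $2m_e(s_e\xi_i-\xi_j)^2\int\zeta'^2d\tau$. Thus (3.4) gives

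$$
\Big|q_0\Big(\sum_k\xi_k\theta_k\Big)-\xi^TM\xi\Big|\le\frac\eta2|\xi|^2. \tag{3.7}
$$

(iv) *Conclusion.* Fix $T>0$ such that $\|\sum\xi_i\theta_i\|_X^2\le\frac12T\eta|\xi|^2$ for all $\xi$. Put

$$
\phi_i=T^{-1/2}\theta_i,\qquad q=Tq_0+\Lambda\Pi .
$$

By (3.7), the second inequality of (3.2) holds for every $\Lambda>0$.

Suppose the first one fails for every $\Lambda=k\in\mathbb N$. Then there are $z_k$ with $\|z_k\|_X=1$ and $Tq_0(z_k)+k\Pi(z_k)<-\frac12$. A subsequence converges to some $z$, weakly in $X$ and strongly in $H^1(\Omega)$. Both $q_0$ and $\Pi\ge0$ are continuous on $H^1(\Omega)$, so $\Pi(z)=0$ and $Tq_0(z)\le-\frac12$. This contradicts (3.6). □

*Remark 3.4.* The sign change of $\vartheta_e$ is what produces positive off-diagonal entries. It relies on (3.5), which would be false in $H^1(\Omega)$, where one could replace $\theta_i$ by $|\theta_i|$. This is where the control problem differs from a scalar variational problem of first order.

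*Proof of Theorem 3.1.* Replacing $B$ by $B+\frac\eta2\mathrm{Id}$ and $\eta$ by $\eta/2$, we may assume that $B$ is positive definite.

(i) *Polygonal paths.* For each pair $k<l$ with $D_k\cap D_l\ne\emptyset$, take two short segments in $D_k\cap D_l$ that cross at their common midpoint $o_{kl}$. Assign one of them to $k$ and the other to $l$. Assign to each $k$ one more segment in $D_k$. All these crosses and segments can be taken pairwise disjoint.

Join the segments assigned to $k$ one after another by polygonal arcs in $D_k$, each with at least one intermediate corner. This gives a polygonal path $P_k\subset D_k$. The intermediate corners can be moved freely in small balls. We fix them one at a time, avoiding all lines through two corners or crossing points already fixed. As a result, any two sides, of the same path or of different paths, satisfy one of the following:

- they are disjoint;
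- they are consecutive and share only their common corner;
- they cross at one interior point, which lies on no third side.

(ii) *The network.* Let $o$ be a crossing point of $P_k$ and $P_l$, where $k=l$ is allowed. Take a small closed ball centered at $o$, contained in $D_k\cap D_l$, that contains no corner and meets no other side. We take these balls pairwise disjoint. The boundary of the ball cuts one of the two sides at points $a,a'$ and the other at points $b,b'$.

The nodes are the corners (including endpoints) and all the points $o,a,a',b,b'$. The edges are the pieces into which the nodes divide the sides, together with the chords $[a,b]$, $[a',b]$, $[a,b']$ at each crossing. This is a network. An edge not contained in one of the balls will be called ordinary.

For a node $p$, let $\xi^k_p$ be the number of times $P_k$ passes through $p$. If $\xi_p^k\ne0$, then the star of $p$ lies in $D_k$.

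(iii) *The matrix.* The quadratic form

$$
\Theta(\xi)=\sum_{[p,p']\text{ ordinary}}(\xi_p-\xi_{p'})^2+\sum_{o}\Big[(\xi_o-\xi_a-\xi_b)^2+(\xi_o-\xi_{a'}-\xi_b)^2+(\xi_o-\xi_a-\xi_{b'})^2\Big]
$$

has an adapted matrix. The bracket vanishes exactly when $\xi_a=\xi_{a'}$, $\xi_b=\xi_{b'}$, and $\xi_o=\xi_a+\xi_b$. Hence the kernel of $\Theta$ consists of the vectors $\xi(t)=\sum_kt_k\xi^k$, $t\in\mathbb R^n$.

Let $c_k$ be a corner of $P_k$, and consider the diagonal form

$$
\Xi(\xi)=\sum_{k<l,\ B_{kl}\ne0}B_{kl}\,\xi_{o_{kl}}^2+\sum_k\Big(B_{kk}-\sum_{l\ne k}B_{kl}\Big)\xi_{c_k}^2 .
$$

Since $\xi(t)_{o_{kl}}=t_k+t_l$ and $\xi(t)_{c_k}=t_k$, we have $\Xi(\xi(t))=t^TBt$. Thus $\Xi$ is positive definite on the kernel of $\Theta\ge0$. By compactness of the unit sphere, $\Xi+\Lambda\Theta$ is positive definite for large $\Lambda$. Its matrix $M$ is adapted and satisfies $\xi(t)^TM\xi(t)=t^TBt$.

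Apply Lemma 3.3 to $M$, with $O_p=\bigcap\{D_k:\xi_p^k\ne0\}$ and a sufficiently small tolerance. The functions

$$
\psi_k=\nu^{-1/2}\sum_p\xi^k_p\phi_p\in C_c^\infty(D_k)
$$

satisfy $|\nu Q(\sum t_k\psi_k)-t^TBt|\le\eta|t|^2$. Lemma 3.2 with $O=\Omega\setminus\bigcup_k\operatorname{supp}\psi_k$ completes the proof. □

## 4. Obstructions to local and pointwise conditions

We will test (2.5) against a signed measure that looks like a probability measure to any function that ignores one variable.

**LEMMA 4.1.** *For $n\ge3$ there is a finitely supported signed measure $\sigma$ on $[-1,1]^n$, of total mass $1$, such that*

$$
\int(t_1+\dots+t_n)^2\,d\sigma<0,
$$

*while $\int F\,d\sigma\ge0$ for every $F:[-1,1]^n\to[0,\infty)$ that is independent of at least one variable.*

*Proof.* Let $K_{kl}=\delta_{kl}-1/(n-1)$. For a proper subset $I$ of $\{1,\dots,n\}$, the principal submatrix $K_I$ is positive semidefinite, since its eigenvalues belong to $\{1,\,1-|I|/(n-1)\}$. Let $\pi_I$ be the law of the centered Gaussian vector in $\mathbb R^n$ whose coordinates in $I$ have covariance $K_I$ and whose other coordinates vanish. In particular, $\pi_\emptyset=\delta_0$. Set

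$$
\sigma_0=\sum_{I\subsetneq\{1,\dots,n\}}(-1)^{n-1-|I|}\pi_I .
$$

Let $F$ be a Borel function of polynomial growth that does not depend on $t_k$. If $k\notin I$ and $I\cup\{k\}$ is proper, the contributions of $I$ and $I\cup\{k\}$ to $\int F\,d\sigma_0$ cancel. Therefore

$$
\int F\,d\sigma_0=\int F\,d\pi_{\{1,\dots,n\}\setminus\{k\}}.
$$

So $\sigma_0$ has mass $1$, and the integral is nonnegative if $F\ge0$. Since $n\ge3$, the formula applies to each monomial $t_kt_l$ and gives

$$
\int(t_1+\dots+t_n)^2d\sigma_0=\sum_{k,l}K_{kl}=-\frac n{n-1}.
$$

Take Borel functions $\kappa:\mathbb R\to\mathbb R$ with finitely many values, satisfying $|\kappa(s)|\le|s|$ and tending pointwise to the identity. The image of $\sigma_0$ under $t\mapsto(\kappa(t_1),\dots,\kappa(t_n))$ has finite support and keeps the mass and the positivity property. By dominated convergence, it keeps the strict inequality for some $\kappa$. A dilation moves its support into $[-1,1]^n$. □

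**THEOREM 4.2.** *Let $N\ge2$, and let $D_1,\dots,D_n$ be nonempty connected open subsets of $\Omega$, any two of which intersect. Then there is a model problem with a nondegenerate solution $\bar u$ such that every certificate for $\bar u$ has a patch that meets all the sets $D_k$.*

*The same conclusion holds for every representation of $\mathcal L''(\bar u,\bar\lambda)h^2$, on the critical cone $\{h: G_j'(\bar u)h=0\ \forall j\}$, as a finite sum of nonnegative functions of the restrictions $z_h|_{U_i}$.*

*Proof.* Repeating a set if necessary, we assume $n\ge3$. Take $\sigma$ from Lemma 4.1, and apply Theorem 3.1 with $B_{kl}=1$ for all $k,l$. If $\eta$ is small enough, (3.1) gives

$$
\int\mathcal L''(\bar u,\bar\lambda)h_t^2\,d\sigma(t)<0. \tag{4.1}
$$

Define

$$
y_t=\bar y+\sum_kt_k\psi_k,\qquad u_t=-\Delta y_t+y_t+y_t^3-f_0. \tag{4.2}
$$

Then $y_t$ is the state of $u_t$, and $u_t=\bar u+h_t+O(|t|^2)$ in $L^\infty(\Omega)$. Since $\gamma_j\psi_k=0$, we have $I_E(u_t)=I_E(\bar u)$ for every $E$. In particular, $u_t$ is feasible for small $t$. Using $\mathcal L'(\bar u,\bar\lambda)=0$, we find

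$$
J(u_t)-J(\bar u)=\mathcal L(u_t,\bar\lambda)-\mathcal L(\bar u,\bar\lambda)=\tfrac12\mathcal L''(\bar u,\bar\lambda)h_t^2+o(|t|^2).
$$

Together with (4.1), this yields

$$
\int\big[J(u_{st})-J(\bar u)\big]d\sigma(t)<0\qquad\text{for all small }s>0. \tag{4.3}
$$

Suppose there is a certificate in which every patch $U_i$ misses some $D_{k(i)}$. Choose $s$ so small that (4.3) holds and $u_{st}\in\mathcal U_\varepsilon$ for all $t\in[-1,1]^n$. The nonnegative function $t\mapsto\Phi_i(u_{st})$ does not depend on $t_{k(i)}$, so its integral against $\sigma$ is nonnegative. Summing over $i$ and using (2.5), we contradict (4.3).

The directions $h_t$ are critical, so the last assertion follows in the same way from (4.1). □

The same family excludes conditions at single points, and even at $m$-tuples of points. Write $j^ky(x)=\big(x,(\partial^\alpha y(x))_{|\alpha|\le k}\big)$.

**COROLLARY 4.3.** *Let $N\ge2$ and $m\ge1$. There are a model problem, a nondegenerate solution $\bar u$, and a family (4.2) with the following property. For every small $s>0$ there is $\delta_s>0$ such that, whenever $c\in\mathbb R$, $k\ge0$, and a function $\Psi\ge0$ satisfy*

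$$
J(u_t)=c+\int_{\Omega^m}\Psi\big(j^ky_t(x_1),\dots,j^ky_t(x_m)\big)\,dx_1\cdots dx_m\qquad\forall t\in[-s,s]^n, \tag{4.4}
$$

*we have $c\le J(\bar u)-\delta_s$. The number $\delta_s$ does not depend on $k$ or $\Psi$.*

*Proof.* In a two-dimensional disc compactly contained in $\Omega$, take $n=2m+1$ chords that cross pairwise, no three being concurrent. Let $D_1,\dots,D_n\subset\Omega$ be tubular neighborhoods of them, so thin that no point belongs to three. Use the problem constructed in the proof of Theorem 4.2.

Any $m$ points belong to at most $2m$ of the sets $D_l$. Hence, for fixed $(x_1,\dots,x_m)$, the integrand in (4.4) is independent of some $t_l$. Replace $t$ by $st$ and integrate against $\sigma$, which amounts to a finite sum. We obtain $c\le\int J(u_{st})\,d\sigma(t)$. By (4.3), the right-hand side equals $J(\bar u)-\delta_s$ with $\delta_s>0$. □

*Remark 4.4.* Let $S(j^ky)$ be a $C^1$ vector field of any order $k$, let $\lambda_j\in\mathbb R$, and let $\mu\in L^1(\Omega)$. Suppose that

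$$
L+\sum_j\lambda_jg_j+\operatorname{div}\big[S(j^ky)\big]\ge\mu(x)
$$

along the pairs $(y_t,u_t)$, $t\in[-s,s]^n$. Since $y_t=\bar y$ near $\Gamma$, an identity (4.4) holds with $m=1$ and

$$
c=\int_\Omega\mu\,dx-\int_\Gamma S(j^k\bar y)\cdot\mathbf n .
$$

Thus all lower bounds obtained in this way miss $J(\bar u)$ by at least $\delta_s$. In particular, $\bar u$ has no verification function of any order. Replacing the control bounds by $\bar u\pm\varepsilon$, with $\varepsilon$ small, makes $\bar u$ the unique global solution and does not affect these conclusions.

## 5. The optimal size of the patches

Now $N\ge1$ is arbitrary. Diameters are measured in the geodesic distance $d$ of $\bar\Omega$, which is the Euclidean distance if $\Omega$ is convex. Since $\Gamma$ is of class $C^1$, this distance induces the usual topology and any two points are joined by a shortest path. Moreover, a connected relatively open subset of $\bar\Omega$ has a connected intersection with $\Omega$.

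Let $\ell(\Omega)$ be the infimum of the numbers $r$ such that every local solution of every problem (P) on $\Omega$ satisfying (A1)–(A2) has a certificate with patches of diameter at most $r$. Define $\ell_0(\Omega)$ in the same way, using only nondegenerate solutions of model problems. Obviously $\ell_0(\Omega)\le\ell(\Omega)$.

A *tree cover* is a finite cover of $\bar\Omega$ by nonempty relatively open sets whose intersection graph is a tree. We set

$$
w(\Omega)=\inf\Big\{\max_i\operatorname{diam}U_i:\ \{U_i\}\text{ is a tree cover of }\bar\Omega\Big\}.
$$

The upper bound is obtained by dynamic programming.

**PROPOSITION 5.1.** *Let $\bar u$ be a local solution of (P), and let $U_1,\dots,U_m$ be a tree cover. Then $\bar u$ has a certificate with these patches.*

*Proof.* Let $\bar u$ minimize $J$ on $\mathcal U_\varepsilon$. Root the tree at $1$, and denote by $k^-$ the parent of $k\ne1$. Let $W_k$ be the union of $U_k$ and its descendants, and let $W_k'$ be the union of the other patches. For $k\ne1$ we have $W_k\cap W_k'=U_k\cap U_{k^-}$.

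Every point lies either in one patch or in two adjacent ones. Hence $E_1=U_1$ and the sets $E_k=U_k\setminus U_{k^-}$ form a partition of $\bar\Omega$. Moreover, $\hat E_k=\bar\Omega\setminus W_k'$ is the disjoint union of $E_k$ and the sets $\hat E_l$ with $l^-=k$.

For $k\ne1$ and $u,v\in\mathcal U_\varepsilon$, write $v\sim_ku$ if

$$
(y_v,v)=(y_u,u)\ \text{ a.e. in }U_k\cap U_{k^-}\qquad\text{and}\qquad I_{\hat E_k}(v)=I_{\hat E_k}(u).
$$

Define

$$
\mathcal V_1=J(\bar u),\qquad\mathcal V_k(u)=\inf_{v\sim_ku}J_{\hat E_k}(v)\quad(k\ne1),\qquad
\Phi_k=J_{E_k}+\sum_{l^-=k}\mathcal V_l-\mathcal V_k .
$$

The infima are finite because controls and states are uniformly bounded. The sum of the $\Phi_k$ telescopes to $J(u)-J(\bar u)$. Each $\Phi_k$ has the dependence required in Definition 2.2, with $\mathcal E=\{\hat E_l\}$. It remains to prove that $\Phi_k\ge0$.

Let $v\sim_lu$. Define a pair $(\tilde y,\tilde u)$ as $(y_v,v)$ in $W_l$ and as $(y_u,u)$ in $W_l'$. The two definitions agree on the overlap. A partition of unity subordinate to $\{W_l,W_l'\}$ shows that $\tilde y\in W^{1,p}(\Omega)$ is the weak solution of (2.1) for $\tilde u$. The pointwise bounds are preserved and $I_\Omega(\tilde u)=I_\Omega(u)$, so $\tilde u\in\mathcal U_\varepsilon$.

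Now take $v_l\sim_lu$ for each child $l$ of $k$, and perform these replacements successively. This is possible because the replacement for $l$ changes nothing in $U_k$ or in $\hat E_{l'}$ for another child $l'$. The resulting control $\tilde u\in\mathcal U_\varepsilon$ satisfies $\tilde u\sim_ku$ if $k\ne1$. Using the definition of $\mathcal V_k$, or the optimality of $\bar u$ if $k=1$, we get

$$
\mathcal V_k(u)\le J_{\hat E_k}(\tilde u)=J_{E_k}(u)+\sum_{l^-=k}J_{\hat E_l}(v_l).
$$

Taking the infimum over the $v_l$ gives $\Phi_k(u)\ge0$. □

**THEOREM 5.2.** *For every bounded connected open set $\Omega$ with $C^1$ boundary, every $\nu>0$, and all $n_e,n_i\ge0$,*

$$
\tfrac13w(\Omega)\le\ell_0(\Omega)\le\ell(\Omega)\le w(\Omega).
$$

*Proof.* The last inequality follows from Proposition 5.1. If $N=1$, a chain of short intervals shows that $w(\Omega)=0$, and there is nothing more to prove.

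Let $N\ge2$ and $r>\ell_0(\Omega)$. By Theorem 4.2, any finite family of pairwise intersecting connected open subsets of $\Omega$ is met by a single set of diameter at most $r$.

Fix $x_0\in\Omega$ and $\eta>0$, and put $\rho(x)=d(x,x_0)$. For each integer $k\ge-1$ and each connected component $C$ of $\{x\in\bar\Omega:\rho(x)>k\eta\}$, let

$$
U_{k,C}=C\cap\{\rho<(k+2)\eta\}.
$$

These sets are relatively open and cover $\bar\Omega$. Two of them can meet only if their levels $k$ differ by exactly one. Each meets at most one set of the preceding level, so their intersection graph has no cycle. Since $\bar\Omega$ is compact and connected, a finite subcover by nonempty sets is a tree cover.

It remains to estimate the diameters. The set of level $-1$ has diameter at most $2\eta$. Let $k\ge0$ and $p_1,p_2\in U_{k,C}$. For $i=1,2$, let $D_i$ be the intersection of $\Omega$ with the $\eta$-neighborhood of a shortest path from $x_0$ to $p_i$. Let $D_3=C\cap\Omega$. These three sets are open and connected, and they intersect pairwise, near $x_0$, $p_1$, and $p_2$. Hence there are points $x_i\in D_i$ at mutual distances at most $r$.

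For $i=1,2$, choose $p_i'$ on the $i$th path with $d(p_i',x_i)<\eta$. Then

$$
\rho(p_i')>\rho(x_3)-r-\eta>(k-1)\eta-r,
$$

and so $d(p_i,p_i')=\rho(p_i)-\rho(p_i')<r+3\eta$. It follows that

$$
d(p_1,p_2)\le d(p_1,x_1)+d(x_1,x_2)+d(x_2,p_2)\le3r+8\eta .
$$

Thus $w(\Omega)\le3r+8\eta$. Let $\eta\to0$ and $r\to\ell_0(\Omega)$. □

On balls the upper bound is exact.

**THEOREM 5.3.** *If $\Omega$ is a ball of radius $R$ in $\mathbb R^N$, then for every $\nu>0$ and all $n_e,n_i\ge0$,*

$$
\ell_0(\Omega)=\ell(\Omega)=w(\Omega)=
\begin{cases}
0&\text{if }N=1,\\
\sqrt3\,R&\text{if }N=2,\\
2R&\text{if }N\ge3.
\end{cases}
$$

*Proof.* The case $N=1$ was treated above. Let $N\ge2$, and let the ball be centered at the origin. By Theorem 5.2, it suffices to bound $w$ from above and $\ell_0$ from below.

(i) *Upper bounds.* The cover by one patch gives $w(\Omega)\le2R$. If $N=2$, let $T$ be a closed inscribed equilateral triangle. The three components of $\bar\Omega\setminus T$ have diameter $\sqrt3R$. Together with an arbitrarily thin neighborhood of $T$, they form a tree cover. Hence $w(\Omega)\le\sqrt3R$.

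(ii) *A criterion for lower bounds.* Let $\mathcal K_r$ be the family of nonempty compact subsets of $\bar\Omega$ of diameter at most $r$. Suppose that $\mathcal B$ is a family of pairwise intersecting compact connected subsets of $\Omega$, and that every $K\in\mathcal K_r$ misses some member of $\mathcal B$. We claim that $\ell_0(\Omega)\ge r$.

The family $\mathcal K_r$ is compact in the Hausdorff metric. It is covered by the open sets

$$
\{K:\operatorname{dist}(K,P)>\eta\},\qquad P\in\mathcal B,\quad0<\eta<\operatorname{dist}(P,\Gamma).
$$

Take a finite subcover, given by pairs $(P_k,\eta_k)$, and let $D_k$ be the open $\eta_k$-neighborhood of $P_k$. These sets are connected and intersect pairwise, and no set of diameter at most $r$ meets all of them. Theorem 4.2 proves the claim.

(iii) *The disc.* Given $r<\sqrt3R$, choose $R'<R$ with $r<\sqrt3R'$. Let $\mathcal B$ be the family of closed half circles of $\Sigma=\{|x|=R'\}$. Any two of them intersect.

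If a compact set $K$ meets all of them, then $0$ lies in the convex hull of $K\cap\Sigma$, by the separation theorem. By Carathéodory's theorem, $0=\sum_{i=1}^3\alpha_ix_i$ is a convex combination of points $x_i\in K\cap\Sigma$. Therefore

$$
2R'^2=\sum_{i\ne j}\alpha_i\alpha_j|x_i-x_j|^2\le\tfrac23(\operatorname{diam}K)^2 .
$$

So $K\notin\mathcal K_r$, and (ii) gives $\ell_0(\Omega)\ge r$.

(iv) *Dimension $N\ge3$.* Given $r<2R$, let $\Sigma$ be a two-dimensional sphere centered at $0$, with radius $R'\in(r/2,R)$. Let $\mathcal B$ be the family of smooth Jordan curves in $\Sigma$ that bisect its area. Two such curves intersect. Otherwise they would bound two disjoint discs, each of half the area, separated by an annulus of positive area.

Let $K\in\mathcal K_r$ and $K'=K\cap\Sigma$. If $K'$ is empty, any great circle misses $K$. Otherwise, since $K'$ contains no antipodal pair, the odd function

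$$
x\mapsto\operatorname{dist}(x,-K')-\operatorname{dist}(x,K')
$$

is positive on $K'$. Approximate it uniformly on $\Sigma$ by a smooth odd function, and add a small generic linear function. By the parametric form of Sard's theorem, we obtain a smooth odd function $\phi$ on $\Sigma$, positive on $K'$, for which $0$ is a regular value.

The zero set of $\phi$ consists of finitely many disjoint smooth Jordan curves. By the Jordan curve theorem, these curves are the edges of a tree whose vertices are the components of $\{\phi\ne0\}$. The antipodal map induces an automorphism of this tree. It fixes no vertex, because it reverses the sign of $\phi$. An automorphism of a finite tree without fixed vertices exchanges the endpoints of some edge. The antipodal map then exchanges the two sides of the corresponding curve, which therefore belongs to $\mathcal B$. This curve misses $K$, and (ii) gives $\ell_0(\Omega)\ge r$. □
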